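# Multi-state perceptrons: convergence through the distance to an axis

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof of the multi-state perceptron convergence theorem of Elizalde and Gómez is given, in which a single computation shows that endless learning would make the squared distance from the weights to a fixed axis negative. Neither a comparison of growth rates nor a specially scaled solution is required. The same argument covers infinite sets of patterns, including some unbounded ones, and bounds the number of corrections.

## 1 Introduction

A multi-state perceptron sorts input patterns $\boldsymbol\xi$ into ordered classes by comparing the field $\boldsymbol\omega\cdot\boldsymbol\xi$ with a list of thresholds. The learning rule of [Elizalde and Gómez 92] takes the difference $\boldsymbol d$ of two patterns from consecutive classes, and adds $\eta\boldsymbol d$ to the weights whenever $\boldsymbol\omega\cdot\boldsymbol d\le 0$. Their main theorem says that this happens finitely often if some $\boldsymbol\omega^*$ satisfies $\boldsymbol\omega^*\cdot\boldsymbol d>0$ for all such differences. The rule is the binary perceptron rule applied to the vectors $\boldsymbol d$, so a new proof must also be measured against those of the binary theorem. We know of three kinds. To describe them, put

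$$\delta\equiv\inf_{\boldsymbol d}\,\boldsymbol\omega^*\cdot\boldsymbol d,\qquad M\equiv\sup_{\boldsymbol d}\|\boldsymbol d\|. \tag{1.1}$$

The usual proof [Block 62, Novikoff 62], which Elizalde and Gómez follow, compares two rates. After $n$ corrections, $\boldsymbol\omega^*\cdot\boldsymbol\omega$ has grown at least like $n$ and $\|\boldsymbol\omega\|$ at most like $\sqrt n$, which eventually contradicts the Cauchy–Schwarz inequality (see [Mohri and Rostamizadeh 13] for a compact account and [Moran et al 18] for a variant using convex hulls).

The simplest proof known to us is that of [Ridgway 62], presented in [Block and Levin 70] and recently generalized in [Bauschke and Tung 26]. A correction need not bring the weights closer to $\boldsymbol\omega^*$, so one first constructs a sufficiently distant target,

$$\boldsymbol s\equiv\frac{\eta M^2}{\delta}\,\boldsymbol\omega^*, \tag{1.2}$$

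and then checks that each correction lowers $\|\boldsymbol\omega-\boldsymbol s\|^2$ by at least $\eta^2M^2$. The 'generously feasible' vectors of [Hinton 12] are targets of the same type.

Finally, the geometric proof in [Minsky and Papert 69, chapter 11] draws $\boldsymbol\omega^*$ vertically, notes that the weights keep rising, and follows the cone obtained by rotating them about the vertical axis. A correction may cross this cone and come out on the other side, and a separate argument is needed to control such overshoots.

We borrow the vertical axis and the rising weights from this last proof, but use a *cylinder* in place of the cone. Its squared radius is controlled directly by the condition that triggers a correction. Section 2 contains the resulting proof, which relies on no earlier result. Section 3 treats infinite sets of patterns and counts the corrections, and section 4 compares the proofs.

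## 2 Multi-state perceptron convergence theorem

Let finitely many patterns in $\mathbb R^N$ be divided into non-empty classes $\mathcal F_1,\dots,\mathcal F_Q$, with $Q\ge2$. By a *difference* we mean a vector

$$\boldsymbol d=\boldsymbol\xi'-\boldsymbol\xi,\qquad \boldsymbol\xi\in\mathcal F_v,\quad \boldsymbol\xi'\in\mathcal F_{v+1},\quad 1\le v\le Q-1. \tag{2.1}$$

The weights $\boldsymbol\omega$ order these two patterns correctly, $\boldsymbol\omega\cdot\boldsymbol\xi<\boldsymbol\omega\cdot\boldsymbol\xi'$, exactly when $\boldsymbol\omega\cdot\boldsymbol d>0$. A *solution* of the learning problem consists of weights $\boldsymbol\omega$ and thresholds $-\infty=U_0<U_1<\dots<U_Q=+\infty$ such that

$$U_{v-1}\le\boldsymbol\omega\cdot\boldsymbol\xi<U_v\qquad\text{for all }\boldsymbol\xi\in\mathcal F_v,\quad 1\le v\le Q. \tag{2.2}$$

**Theorem** [Elizalde and Gómez 92]. Suppose that some $\boldsymbol\omega^*$ satisfies $\boldsymbol\omega^*\cdot\boldsymbol d>0$ for every difference $\boldsymbol d$. Then, however its choices are made, the following program executes Add finitely many times.

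> **Start** Take any $\boldsymbol\omega\in\mathbb R^N$ and any $\eta>0$.
>
> **Test** Pick a difference $\boldsymbol d$. If $\boldsymbol\omega\cdot\boldsymbol d>0$, repeat Test; otherwise proceed to Add.
>
> **Add** Change $\boldsymbol\omega$ to $\boldsymbol\omega+\eta\boldsymbol d$ and return to Test.

**Corollary.** If a solution exists, and Test picks a difference with $\boldsymbol\omega\cdot\boldsymbol d\le0$ as long as there is one, then the program reaches the weights of a solution in finitely many steps.

**Proof of the theorem.** Call the direction of $\boldsymbol\omega^*$ vertical, and write every vector as (height, horizontal part). Let $(z_t,\boldsymbol r_t)$ be the weights after $t$ executions of Add, and let $(a_t,\boldsymbol b_t)$ be the next correction $\eta\boldsymbol d$.

Suppose that the corrections never end. They come from a finite list of vectors of positive height, so $z_t\to+\infty$. Each follows a failed test, $z_ta_t+\boldsymbol r_t\cdot\boldsymbol b_t\le0$, and hence

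$$\|\boldsymbol r_{t+1}\|^2-\|\boldsymbol r_t\|^2\;=\;\|\boldsymbol b_t\|^2+2\,\boldsymbol r_t\cdot\boldsymbol b_t\;\le\;\|\boldsymbol b_t\|^2-2z_ta_t\;\longrightarrow\;-\infty, \tag{2.3}$$

again because the list is finite. Thus $\|\boldsymbol r_t\|^2$ eventually becomes negative, which is absurd. ∎

**Proof of the corollary.** The weights of any solution may serve as $\boldsymbol\omega^*$. By the theorem, the program arrives at an $\boldsymbol\omega$ with $\boldsymbol\omega\cdot\boldsymbol d>0$ for all differences. For each $v<Q$, the largest field on $\mathcal F_v$ is then below the smallest field on $\mathcal F_{v+1}$. Taking $U_v$ halfway between the two gives increasing thresholds that satisfy (2.2). ∎

## 3 Infinite sets of patterns and number of corrections

Elizalde and Gómez remark that their theorem extends to infinitely many patterns. Their argument establishes this when $\delta>0$ and $M<\infty$. The proof above needs less, since finiteness served only to keep the $a_t$ away from zero and the $\boldsymbol b_t$ bounded.

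Let the classes now be arbitrary non-empty subsets of $\mathbb R^N$. With $\boldsymbol e\equiv\boldsymbol\omega^*/\|\boldsymbol\omega^*\|$, define

$$R\equiv\inf_{\boldsymbol d}\,\boldsymbol e\cdot\boldsymbol d,\qquad W\equiv\sup_{\boldsymbol d}\,\|\boldsymbol d-(\boldsymbol e\cdot\boldsymbol d)\,\boldsymbol e\|. \tag{3.1}$$

Thus $R$ is the *stability* of $\boldsymbol\omega^*$, that is, the narrowest gap it leaves between consecutive classes, while $W$ measures the horizontal extent of the differences.

**Proposition.** If $R>0$ and $W<\infty$, every run of the program executes Add finitely many times. If the initial weights are zero, the number $n$ of executions satisfies

$$n\le 1+\frac{W^2}{R^2}. \tag{3.2}$$

**Proof.** We have $a_t\ge\eta R$ and $\|\boldsymbol b_t\|\le\eta W$. In an endless run, therefore, $z_t\to+\infty$ and (2.3) gives the same contradiction as before. If the initial weights are zero, then $\boldsymbol r_0=\boldsymbol 0$ and $z_t\ge t\eta R$. Summing the inequality in (2.3) gives

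$$0\le\|\boldsymbol r_n\|^2\le\eta^2\sum_{t=0}^{n-1}\left(W^2-2tR^2\right)=n\eta^2\left(W^2-(n-1)R^2\right), \tag{3.3}$$

and (3.2) follows. ∎

The following observations fix the scope of this result. In all the examples $Q=2$, $\mathcal F_1=\{\boldsymbol 0\}$ and $\eta=1$, so the differences are the elements of $\mathcal F_2$.

1. *Every case covered by the original proof is included.* Indeed, $R=\delta/\|\boldsymbol\omega^*\|$ and $R^2+W^2\le M^2$. In particular, (3.2) is never worse than the bound $M^2/R^2$ of [Novikoff 62].

2. *The bound is attained.* Let $\mathcal F_2$ be the standard basis of $\mathbb R^N$ and $\boldsymbol\omega^*=(1,\dots,1)$. Then $R^2=1/N$ and $W^2=1-1/N$, so (3.2) reads $n\le N$. Starting from zero and presenting each basis vector once produces $N$ corrections.

3. *The differences may be unbounded.* For $\mathcal F_2=\{(a,\pm1):a\ge1\}$ and $\boldsymbol\omega^*=(1,0)$ we have $R=W=1$, although $M=\infty$. Here no target $\boldsymbol s$ is approached by every possible correction, because the first correction from $\boldsymbol\omega=\boldsymbol 0$ can be arbitrarily long.

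4. *The condition $R>0$ cannot be omitted.* Take $N=1$, $\omega^*=1$ and $\mathcal F_2=\{2^{-k}:k\ge1\}$. The weights $\omega_t=-2^{-t}$, $t\ge0$, form an endless run with corrections $2^{-t-1}$.

5. *The condition $W<\infty$ cannot be omitted.* Take $\mathcal F_2=\{(1,b):b\in\mathbb R\}$ and $\boldsymbol\omega^*=(1,0)$, so that $R=1$. The weights $\boldsymbol\omega_t=(t,(-2)^t)$, $t\ge0$, form an endless run with corrections $\boldsymbol d_t=(1,-3(-2)^t)$, since $\boldsymbol\omega_t\cdot\boldsymbol d_t=t-3\cdot4^t<0$.

The last two examples show that the remark on infinite sets in [Elizalde and Gómez 92] would be false if separability were the only hypothesis.

## 4 Conclusions

The convergence theorem has been proved for all initial weights, learning rates and orders of presentation by expanding one square and substituting the failed test into it.

Each of the earlier proofs has a characteristic step which is absent here. The usual proof estimates $\|\boldsymbol\omega_t\|$ along the run and compares two rates of growth. Our quantity $\|\boldsymbol r_t\|^2=\|\boldsymbol\omega_t\|^2-z_t^2$ is the slack in its Cauchy–Schwarz inequality, and once this slack is followed directly it is enough to know that $z_t$ diverges. The cone argument has to control overshoots, whereas in (2.3) they are contained in the bounded term $\|\boldsymbol b_t\|^2$. Ridgway's argument has to construct the target (1.2), tuned to the learning rate, the gap and the size of the patterns. In (2.3) the large factor is the current height $z_t$, which the program supplies by itself.

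Ridgway's proof also takes only a few lines, and we claim no appreciable saving in length over it. The simplification is that its one non-obvious step, the construction of the target, gives way to the observation that the weights rise. No auxiliary point or constant remains to be chosen, and the bound on the vertical size of the corrections is no longer needed.

## Acknowledgments

Ridgway's argument and its history are quoted through [Bauschke and Tung 26]. The accounts of [Minsky and Papert 69], to which the geometric picture is owed, and of [Hinton 12] are given from memory.
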